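\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[font=small,labelformat=empty]{caption}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newenvironment{stmt}[1]{\par\medskip\noindent\textbf{#1}\ \itshape\ignorespaces}{\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\kl}{\mathrm{kl}}

\title{A Short Proof of Certified Sparse Attention via Recentering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse attention algorithm of \citet{li2026} samples keys until a computable error bound meets a target, and its main theorem says that the resulting certificate is wrong with probability at most $\delta$. The original proof splits the output error into a numerator part and a denominator part, and it imports Pinelis's martingale inequality for the first. We prove the theorem, for the same algorithm and constants, with neither the split nor the imported inequality. Centered at the true output, the error is a single sum of independent vectors divided by a known number. The true output is unknown, but the keys left to sampling are never more spread around it than around the center that the algorithm uses, so the algorithm's variance bound still applies. One convexity step reduces the vector sum to a scalar estimate. The proof takes about a page, cites no concentration inequality, and shows that two terms of the error bound can be deleted. We also give short proofs of the accompanying upper and lower bounds on the number of values read, and improve the lower bound more than sevenfold.
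\end{abstract}

\section{Introduction}\label{sec:1}

An attention head returns a weighted mean $o$ of the value vectors in its cache, and reading all of them is expensive for long contexts. \citet{li2026} reads the recent and the heavy keys exactly and samples the remaining light keys in proportion to their weights. The sample grows level by level until a confidence bound certifies the estimate $\hat o$. The main theorem of that paper (its Theorem 4) bounds the probability of a false certificate by $\delta$, for each of three error measures.

The estimate is a ratio $\hat o=\hat N/\hat D$ of two random sums, and a certificate must be computable from the sample. Li therefore centers the values at $c$, the weighted mean over the keys that are read exactly. An error identity then expresses $\hat o-o$ through a vector deviation and a deviation of the denominator, divided by the unknown $D$. The first is bounded by the inequality of \citet{pinelis1994b}, and a confidence interval for $D$ handles the rest.

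We ask what happens if the algorithm keeps the center $c$ while the proof uses the center $o$. The error then needs no decomposition:
\begin{equation}\label{eq:sum}
\hat D\,(\hat o-o)=\sum_{i\in A}(X_i-p_i)\,\tau\,(v_i-o).
\end{equation}
Here $A$ is the set of light keys, $\tau$ is the sampling threshold, and the $X_i$ are independent Bernoulli variables with means $p_i$. The apparent obstacle is that the algorithm bounds the spread of the light values around $c$, whereas \eqref{eq:sum} calls for their spread around $o$. But $o$ lies on the segment from $c$ to the weighted mean of the light values, so moving from $c$ to $o$ can only reduce that spread (Lemma 1). The move at most doubles the bound on the individual terms. We recover this factor by a direct tail bound for \eqref{eq:sum}, which is short because each term moves along a fixed line.

Sections 3--4 restate the model and the algorithm, Section 5 states the results, and Appendix A proves them. The whole proof of the main theorem is in Appendices A.1--A.3. Table 1 compares it with the original.

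\begin{table}[tbp]
\centering\small
\caption*{\textbf{Table 1.} Ingredients of the two proofs. Both check that retrieval returns the sample and end with a union bound over levels. Notation is in Section 4.}
\begin{tabularx}{\linewidth}{>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
 & \citet{li2026} & This paper \\
\midrule
Inequalities used without proof & Pinelis's and Bernstein's & None beyond Markov's \\
Output error & Two deviations over the unknown $D$ & One deviation over the known $\hat D$ \\
Events behind the error bound & Three & Two \\
Error bound obtained & $(\zeta+\|\hat o-c\|\,dD)/(\hat D-dD)$ & $\zeta/\hat D$ \\
\bottomrule
\end{tabularx}
\end{table}

\section{Related Work}\label{sec:2}

\textbf{Sparse attention with error bounds.} The algorithm and the original forms of our three theorems are due to \citet{li2026}, and we know of no other proof of the certificate theorem. \citet{lee2026} apply a vector Bernstein inequality to a fixed number of draws from the exact softmax, where no ratio has to be estimated. \citet{xie2026} treat the sum in \eqref{eq:sum} as the linearized error of Poisson-sampled attention. They estimate its variance by plugging in $\hat o$ and measure the coverage empirically.

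\textbf{Sampling and estimation.} The estimator is that of \citet{horvitz1952} under threshold sampling \citep{duffield2005}. Studying a ratio through residuals at its true value is classical \citep{fieller1944,hajek1958}, and Li also centers at $o$ in the fixed-threshold analysis, where the bound need not be computable. What we add is Lemma 1, which makes this center usable for the certificate.

\textbf{Theory.} The tail bounds in Lemma A.1 are known, and our scalar computations are the textbook ones \citep[Chapter 2]{blm2013}. The potential $\cosh\|\cdot\|$ comes from \citet{ps1986} and \citet{pinelis1994b}. It is usually controlled through its second derivative and a Taylor expansion; see \citet{mtr2024} and \citet{nguyen2026} for recent accounts. We compare instead with the two collinear configurations, an idea used for Rademacher comparison inequalities by \citet{pinelis1994a} and \citet[Lemma 6]{js2026}. Our lower bound adapts the rare-atom construction of \citet[Section 4.3]{devroye2016} to a finite cache.

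\section{Problem Setup}\label{sec:3}

\textbf{Attention at one decoding step.} A query gives scores $s_1,\dots,s_n$ to keys whose values are $v_1,\dots,v_n\in\mathbb R^d$. Let $c^\ast=\max_is_i$ and $w_i=e^{s_i-c^\ast}$. For a set $I$ of keys, put
\[D_I=\sum_{I}w_i,\qquad N_I=\sum_Iw_iv_i,\qquad Q_I=\sum_Iw_i\|v_i\|^2,\qquad G_I(x)=\sum_Iw_i\|v_i-x\|^2 .\]
We drop the subscript when $I$ contains all keys. The output is $o=N/D$, the value scale is $M=\sqrt{Q/D}$, and the cancellation factor is $\kappa=M/\|o\|$.

\textbf{Error measures.} Given $\varepsilon>0$, the user chooses one of three targets: $|\hat D-D|\le\varepsilon D$ (denominator), $\|\hat o-o\|\le\varepsilon\|o\|$ (output norm) or $\|\hat o-o\|\le\varepsilon M$ (value scale).

\textbf{Certificates.} A certificate is \emph{false} if it is issued for an estimate that misses the chosen target. The user also chooses a failure probability $\delta\in(0,1)$. As in Li's analysis, arithmetic is exact.

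\section{Method}\label{sec:4}

This section describes the algorithm of \citet[Section 4 and Appendices A.1 and B.2]{li2026} for one query head.

\subsection{Threshold sampling and estimation}\label{sec:4.1}

The keys are divided into a window, which is always read, and a pool $P$. Let $V_{\max}=\max_P\|v_i\|$. The pool keys receive independent perturbations $E_i\sim\mathrm{Exp}(1)$, and the sample at threshold $\tau$ is
\[S(\tau)=\{i\in P:\ s_i-c^\ast+E_i\ge\ln\tau\}.\]
Let $A=\{i\in P:w_i<\tau\}$ be the light set and $K$ the set of all other keys. Neither set depends on the perturbations. Every key of $K$ lies in the window or in the sample. For $i\in A$, the indicators $X_i$ of $i\in S(\tau)$ are independent with means $p_i=w_i/\tau$. The estimates are
\[k=\sum_AX_i,\qquad \hat D=D_K+\tau k,\qquad \hat N=N_K+\tau\sum_AX_iv_i,\qquad \hat o=\hat N/\hat D .\]
Subtracting $N-oD=0$ from $\hat N-o\hat D$ gives \eqref{eq:sum}.

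\subsection{Anytime-valid certificates}\label{sec:4.2}

The levels are $\tau_j=2^{-j/r}$ for $j=0,\dots,J$, with any fixed $r>0$ and $J\ge0$. Since $\tau_j\le1$, the key of weight $1$ lies in $K$, so $\hat D\ge D_K\ge1$. Let $n_{\rm ev}$ be $1$, $3$ or $4$ for the denominator, the output norm or the value scale, and set
\[\delta_j=\frac{\delta}{(J+1)\,n_{\rm ev}},\qquad L=\ln\frac2{\delta_j},\qquad L'=\ln\frac1{\delta_j}.\]
At $\tau=\tau_j$ the algorithm computes $c=N_K/D_K$, $R_c=V_{\max}+\|c\|$ and the following.

\begin{enumerate}
\item
\textbf{Denominator radius.} Let $\kl(x\|\mu)=x\ln(x/\mu)-x+\mu$, with $\kl(0\|\mu)=\mu$. Then
\[dD=\tau\max\{|k-\mu'|:\ \mu'\ge0,\ \kl(k\|\mu')\le L\}.\]
\item
\textbf{Second moments.} With $\hat G=\tau\sum_AX_i\|v_i-c\|^2$ and $\hat Q_A=\tau\sum_AX_i\|v_i\|^2$,
\begin{align*}
\hat G^+&=\max\{\theta\ge0:\ \theta-\hat G\le\sqrt{2b_G\theta L'}+b_GL'/3\}, & b_G&=\tau R_c^2,\\
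Q_A^{\rm lo}&=\min\{\theta\ge0:\ \hat Q_A-\theta\le\sqrt{2b_Q\theta L'}+b_QL'/3\}, & b_Q&=\tau V_{\max}^2 .
\end{align*}
Li writes these two numbers in closed form by solving the quadratics in $\sqrt\theta$.
\item
\textbf{Error bound and scale.}
\[\zeta=\sqrt{2\tau\hat G^+L}+\tfrac23\tau R_cL,\qquad \beta=\frac{\zeta+\|\hat o-c\|\,dD}{\hat D-dD},\qquad M_{\rm lo}^2=\frac{Q_K+Q_A^{\rm lo}}{\hat D+dD}.\]
If $\hat D\le dD$ we take $\beta=\infty$, as is implicit in the original.
\item
\textbf{Stopping rules.} The tests for the three measures are, in order,
\[dD\le\varepsilon(\hat D-dD),\qquad \beta\le\varepsilon\|\hat o\|/(1+\varepsilon),\qquad \beta\le\varepsilon M_{\rm lo}.\]
The head certifies and returns the estimate of the first level that passes its test. If none passes, it computes exact attention.
\end{enumerate}

\subsection{Candidate generation}\label{sec:4.3}

The algorithm finds the sample from quantized keys. An approximate score differs from $s_i$ by a sum of rounding errors, each confined to a known interval. Replacing every error by the lower or the upper end of its interval gives bounds $\underline s_i\le s_i\le\overline s_i$, first from 4-bit and then from 8-bit codes. To find $c^\ast$, the algorithm computes the exact scores of the window and of the pool keys with $\overline s_i\ge\max_{i'\in P}\underline s_{i'}$. By level $j$ it has also scored every key for which both upper bounds satisfy $\overline s_i-c^\ast+E_i\ge\ln\tau_j$. Other heads that share the cache may add candidates. Membership in the sample is decided from the exact scores.

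\section{Theory}\label{sec:5}

We first state the deterministic fact on which the argument rests. All proofs are deferred to Appendix A.

\begin{stmt}{Lemma 1 (Recentering).}
At every level, $G_A(o)\le G_A(c)$, and $\|v_i-o\|\le2R_c$ for all $i\in A$.
\end{stmt}

\begin{stmt}{Theorem 1 (Anytime-valid certificates; Theorem 4 of Li).}
Suppose that the perturbations are independent of the query, the keys and the values. For every query head and each of the three error measures,
\[\Pr[\text{the algorithm issues a false certificate}]\le\delta .\]
The same holds if the stopping rules use $\zeta/\hat D$ in place of $\beta$.
\end{stmt}

The first assertion is Li's theorem, and the second comes with the proof. Since $\zeta/\hat D\le\beta$, the modified rules never stop later than the original ones, and the modified output-norm rule does not use $dD$ at all.

Li complements the certificates with two bounds on the number of values read. Theorem 1 depends on neither, but both have short proofs as well.

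\begin{stmt}{Theorem 2 (Sample size; Theorem 2 of Li).}
For $m>0$, take $\tau=D/m$ and $\ell=\ln(4/\delta)$, and assume $\eta:=\sqrt{2\ell/m}+\ell/(3m)<1$. Put $\sigma_v^2=G(o)/D=M^2-\|o\|^2$ and $R_o=V_{\max}+\|o\|$. Then $\E|S(\tau)|\le m$, and with probability at least $1-\delta$,
\[|\hat D-D|\le\eta D\qquad\text{and}\qquad\|\hat o-o\|\le\frac{\sigma_v\sqrt{2\ell/m}+R_o\ell/(3m)}{1-\eta}.\]
\end{stmt}

The original has $2R_o$ in place of $R_o$. In the next theorem, as in Li's proof, $d\ge2$ and an instance is a list of $n$ values placed in uniformly random order.

\begin{stmt}{Theorem 3 (Lower bound; Theorem 3 of Li).}
Let $0<\varepsilon\le1/4$, $0<\delta<1/12$, $m\ge1$ and $n\ge m^2/\delta$. Suppose that a randomized adaptive algorithm is given the keys and weights and may read $m$ values.
(i) If $\kappa^2\ge1+22\varepsilon^2$, there are two instances with cancellation factor $\kappa$ such that $\Pr[\|\hat o-o\|<\varepsilon\|o\|]\ge1-\delta$ on both forces
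\[m\ge\frac{\kappa^2-1}{1.2\,\varepsilon^2}\,\ln\frac1{3\delta}.\]
(ii) If $\varepsilon\le0.17$, there are two instances such that $\Pr[\|\hat o-o\|<\varepsilon M]\ge1-\delta$ on both forces $m\ge\ln(1/(3\delta))/(2.4\,\varepsilon^2)$.
\end{stmt}

The original has the constants $8.8$ and $17.6$ and the logarithm $\ln(1/(6\delta))$, and its proof uses the Bretagnolle--Huber inequality. Our instances agree outside a small random set, so it is enough to bound the probability of never reading from that set.

\section{Limitations and Discussion}\label{sec:6}

\textbf{What is unchanged.} We keep Li's union bound over levels, the three scalar confidence statements and the final check of each stopping rule. These are built into the algorithm and take a line or two each. The simplification lies in the bound on the output error.

\textbf{Hard instances.} Our lower-bound instances contain a few large values, whereas Li's values all have the same norm. The theorem places no restriction on norms, but we do not claim our constants for values of equal norm.

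\textbf{Scope.} Like the original, Theorem 1 assumes ideal perturbations and does not cover their reuse across the steps of a generation. We ran no experiments, so we do not know how many reads the bound $\zeta/\hat D$ saves on real caches.

\section{Conclusion}\label{sec:7}

A variance bound computed around the exactly read part of the output is also valid around the true output. The error of the ratio estimate can therefore be certified as one centered sum, and the moment generating function of a Bernoulli variable supplies every tail bound that the certificates need.

\section*{Impact Statement}

This paper makes an existing guarantee easier to verify. That guarantee concerns single attention calls and says nothing directly about the text a model generates.

\clearpage
\appendix
\section{Proofs}\label{app:A}

\subsection{Concentration tools}\label{app:A.1}

\begin{stmt}{Lemma A.1 (Tails of a Poisson sample).}
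Let $X_i$ be finitely many independent Bernoulli variables with means $p_i$, and let $\ell>0$. Let $y_i$ be fixed Euclidean vectors with $\|y_i\|\le b$ and $\sum p_i\|y_i\|^2\le W$. Put $Z=\sum(X_i-p_i)y_i$ and $t=\sqrt{2W\ell}+b\ell/3$. Then:
\begin{enumerate}
\item[(a)] $\Pr[Z>t]\le e^{-\ell}$ if the $y_i$ are real numbers;
\item[(b)] $\Pr[\|Z\|>t]\le2e^{-\ell}$ in any dimension;
\item[(c)] $\Pr[\kl(k\|\mu)>\ell]\le2e^{-\ell}$, where $k=\sum X_i$ and $\mu=\sum p_i$.
\end{enumerate}
\end{stmt}

\begin{proof}
Assume $W,\mu>0$, since the respective claims are trivial otherwise. With $\xi_i=X_i-p_i$ and $h(s)=e^s-1-s$, every real $s$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{s\xi_i}=e^{-sp_i}\big(1+p_i(e^s-1)\big)\le e^{p_ih(s)}.
\end{equation}

(a) Let $\sigma=\sqrt{W/(2\ell)}$ and $\lambda=1/(\sigma+b/3)$, so that $\lambda t=\lambda\sigma\ell+\ell$. Because $j!\ge2\cdot3^{j-2}$ for $j\ge2$, we have $h(s)\le\frac{s^2}{2(1-\lambda b/3)}=\frac{s^2}{2\lambda\sigma}$ for $|s|\le\lambda b$. Hence
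\begin{equation}\label{eq:C}
\E e^{\pm\lambda\|y_i\|\xi_i}\le C_i:=e^{\lambda p_i\|y_i\|^2/(2\sigma)},\qquad \prod_iC_i\le e^{\lambda\sigma\ell}=e^{\lambda t-\ell}.
\end{equation}
For real $y_i$ this gives $\E e^{\lambda Z}\le e^{\lambda t-\ell}$, and Markov's inequality proves (a).

(b) For vectors $x,y$, choose $\alpha\in[0,1]$ with $\langle x,y\rangle=(2\alpha-1)\|x\|\|y\|$. For all real $s$,
\[\|x+sy\|^2=\alpha\big(\|x\|+s\|y\|\big)^2+(1-\alpha)\big(\|x\|-s\|y\|\big)^2 .\]
The function $\cosh\sqrt z=\sum_jz^j/(2j)!$ is convex on $[0,\infty)$, so
\[\cosh\|x+sy\|\le\alpha\cosh\big(\|x\|+s\|y\|\big)+(1-\alpha)\cosh\big(\|x\|-s\|y\|\big).\]
Take $y=\lambda y_i$ and $s=\xi_i$, and note that $\alpha$ does not depend on $s$. Writing each $\cosh$ on the right as two exponentials and using \eqref{eq:C}, we get $\E\cosh\|x+\lambda\xi_iy_i\|\le C_i\cosh\|x\|$ for every fixed $x$. Adding the independent terms one at a time gives $\E\cosh\|\lambda Z\|\le e^{\lambda t-\ell}$. Since $\cosh(\lambda t)\ge e^{\lambda t}/2$, Markov's inequality proves (b).

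(c) On each side of $\mu$, take the nearest integer $x\ge0$ with $\kl(x\|\mu)>\ell$, if there is one. By \eqref{eq:mgf} and Markov's inequality with $s=\ln(x/\mu)$, the probability that $k$ lies at or beyond $x$ is at most $e^{\mu h(s)-s(x-\mu)}=e^{-\kl(x\|\mu)}\le e^{-\ell}$. For $x=0$, let $s\to-\infty$.
\end{proof}

\subsection{Proof of Lemma 1}\label{app:A.2}

Since $\sum_Kw_i(v_i-c)=0$, we have $\sum_Aw_i(v_i-c)=D(o-c)$. Expanding the squares therefore gives
\[G_A(o)=G_A(c)-(2D-D_A)\|o-c\|^2\le G_A(c).\]
On $A$ we have $\|v_i-c\|\le R_c$, so the same identity gives $\|o-c\|\le R_c$, and then $\|v_i-o\|\le2R_c$. \hfill$\blacksquare$

\subsection{Proof of Theorem 1}\label{app:A.3}

Condition on the query, the keys and the values. This does not change the law of the perturbations.

\emph{Retrieval.} The best pool key has $\overline s_i\ge s_i\ge\max_{i'}\underline s_{i'}$, so $c^\ast$ is found. Every key of $S(\tau_j)$ is a candidate by level $j$, because $\overline s_i\ge s_i$. The algorithm thus computes the quantities of Section 4.2, which we regard as defined at all levels, reached or not.

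\emph{One level.} Fix $j$. By Lemma A.1, each of the following fails with probability at most $\delta_j$.
\begin{enumerate}
\item[(E1)] $\hat D\|\hat o-o\|\le\sqrt{2\tau G_A(c)L}+\tfrac23\tau R_cL$.\\
Apply (b) to \eqref{eq:sum} with $y_i=\tau(v_i-o)$ and $\ell=L$. Lemma 1 allows $b=2\tau R_c$ and $W=\tau G_A(c)$.
\item[(E2)] $G_A(c)\le\hat G^+$.\\
Apply (a) with $y_i=-\tau\|v_i-c\|^2$, $b=b_G$, $W=b_GG_A(c)$ and $\ell=L'$. Here $Z=G_A(c)-\hat G$.
\item[(E3)] $Q_A^{\rm lo}\le Q_A$.\\
Apply (a) with $y_i=\tau\|v_i\|^2$, $b=b_Q$, $W=b_QQ_A$ and $\ell=L'$. Here $Z=\hat Q_A-Q_A$.
\item[(E4)] $|\hat D-D|\le dD$.\\
Apply (c) with $\ell=L$, using $\hat D-D=\tau(k-\mu)$.
\end{enumerate}
Together, (E1) and (E2) give $\|\hat o-o\|\le\zeta/\hat D\le\beta$. Now suppose that the level passes its test, with either of these two bounds. For the denominator, (E4) gives $|\hat D-D|\le\varepsilon(\hat D-dD)\le\varepsilon D$. For the output norm, (E1) and (E2) give $(1+\varepsilon)\|\hat o-o\|\le\varepsilon\|\hat o\|\le\varepsilon\|o\|+\varepsilon\|\hat o-o\|$, so $\|\hat o-o\|\le\varepsilon\|o\|$. For the value scale, (E3) and (E4) give $M_{\rm lo}\le M$, so the four events give $\|\hat o-o\|\le\varepsilon M$.

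\emph{All levels.} Each measure used at most $n_{\rm ev}$ events. A false certificate requires one of them to fail at some level, which has probability at most $(J+1)\,n_{\rm ev}\,\delta_j=\delta$. \hfill$\blacksquare$

\subsection{Proof of Theorem 2}\label{app:A.4}

We have $\E|S(\tau)|=\sum_P\min(1,w_i/\tau)\le m$. Apply Lemma A.1(b) once with $y_i=b=\tau$ and $W=\tau D$, and once to \eqref{eq:sum} with $b=\tau R_o$ and $W=\tau D\sigma_v^2$. With probability at least $1-4e^{-\ell}=1-\delta$,
\[|\hat D-D|\le\eta D\qquad\text{and}\qquad\|\hat N-o\hat D\|\le D\big(\sigma_v\sqrt{2\ell/m}+R_o\ell/(3m)\big).\]
Divide the second inequality by $\hat D\ge(1-\eta)D>0$. \hfill$\blacksquare$

\subsection{Proof of Theorem 3}\label{app:A.5}

We prove (i) under the weaker condition $p:=\varepsilon^2/(\kappa^2-1)\le1/12$. Part (ii) is then the case $\kappa^2=2$ with $\sqrt2\,\varepsilon\le1/4$ in place of $\varepsilon$, for which $p\le1/16$.

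\emph{Instances.} Make all keys equal. Let $T$ be a uniformly random set of $\lceil pn\rceil$ positions, with indicators $z_i$ and density $f=|T|/n$. Since $n>12$, we have $p\le f<1$. For orthonormal $e_1,e_2$, the two instances have the values
\[v_i^\pm=\Big(\sqrt{1-\varepsilon^2}+\gamma(z_i-f)\Big)e_1\pm\frac{\varepsilon z_i}{f}\,e_2 .\]
Their outputs $\sqrt{1-\varepsilon^2}\,e_1\pm\varepsilon e_2$ are unit vectors at distance $2\varepsilon$. In both, $M^2-1=(\gamma^2+\varepsilon^2/f^2)f(1-f)$. At $\gamma=0$ this is at most $\varepsilon^2/p=\kappa^2-1$, so we can choose $\gamma$ with $M=\kappa$.

\emph{Missing the set $T$.} Outside $T$, all values of both instances equal one fixed vector. Let $I$ be the set of at most $m$ positions that the algorithm reads when every read returns this vector. It depends only on the algorithm's coins, so it is independent of $T$. If $I\cap T=\emptyset$, the algorithm gives the same answer on both instances, and that answer fails on at least one. Hence $2\delta\ge\Pr[I\cap T=\emptyset]$.

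\emph{Counting.} Note that $m/n\le\delta<1/12$. Remove a uniformly random point from $T$. It lies in $I$ with probability at most $m/n\le\delta$. What remains is a uniformly random set of fewer than $pn$ positions. Exposing the positions of $I$ one by one shows that they all miss it with probability at least
\[\Big(1-\frac{pn}{n-m}\Big)^m\ge\Big(1-\frac{12p}{11}\Big)^m\ge e^{-1.2\,pm},\]
where we used $1-x\ge e^{-x/(1-x)}$ with $x=12p/11\le1/11$. Therefore $3\delta\ge e^{-1.2\,pm}$, which is the claim. \hfill$\blacksquare$

\end{document}
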